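# Strong Convergence of Unmodified Split Feasibility Algorithms for Tomography and Radiation Therapy with Pointwise Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** Iterations of CQ type converge in general only weakly, and norm convergence is usually obtained by changing the algorithm. We show that no change is needed in several of the continuous models that motivate the split feasibility problem. We work in $L^2$ spaces of finite measure, with constraints given by pointwise operators, finitely many linear functionals, or balls. The linear operator may be of finite rank, a planar ray transform with finitely many transversal views, a three-dimensional parallel-beam transform whose finitely many directions are coplanar or in general position, or a scatter-free dose operator with finitely many beams in two or three dimensions. If a solution exists and the parameters stay in compact parts of their usual ranges, the Mann-type algorithm of Suantai, Petrot and Suwannaprapa converges in $L^p$ for $1\le p<2$. It converges in $L^2$ if one of its steps imposes two-sided square-integrable pointwise bounds. No constraint qualification is needed. Under such bounds, the CQ algorithm and the constrained algebraic reconstruction technique converge in norm even for inconsistent data.

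**Keywords:** split feasibility problem; fixed point problem; strong convergence; Fejér monotone sequence; tomography; radiation therapy

**MSC:** 47H05; 47H09; 47J25; 44A12; 65R32

## 1. Introduction

Let $L:H_1\to H_2$ be a bounded linear operator between Hilbert spaces, and let $C\subset H_1$ and $Q\subset H_2$ be closed convex sets. The split feasibility problem of Censor and Elfving [1] asks for a point of $C\cap L^{-1}Q$. Its standard solver is Byrne's CQ algorithm [2],

$$x_{n+1}=P_C\big(x_n-\gamma L^*(I-P_Q)Lx_n\big),\qquad 0<\gamma<2/\|L\|^2, \tag{1}$$

which converges weakly when a solution exists [3]. Takahashi et al. [4] replaced the two sets by zero sets and fixed point sets. Continuing this line, Suantai, Petrot and Suwannaprapa [5] sought a point of

$$\Gamma=\bigcap_{i=1}^NF(S_i)\cap(A+B)^{-1}0\cap L^{-1}F(T), \tag{2}$$

where $A,B$ are monotone and $S_i,T$ are nonexpansive. With $U_i=(1-\kappa_i)I+\kappa_iS_i$ and $J^B_\lambda=(I+\lambda B)^{-1}$, their iteration is

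$$\begin{aligned}y_n&=J^B_{\lambda_n}(I-\lambda_nA)\big(x_n-\gamma_nL^*(I-T)Lx_n\big),\\ x_{n+1}&=\alpha_nx_n+(1-\alpha_n)U_N\cdots U_1y_n.\end{aligned} \tag{3}$$

They give a weak convergence theorem for (3), and obtain norm convergence by introducing a vanishing viscosity term. In general some such change is unavoidable. Hundal [6] showed that alternating projections need not converge in norm, and even their Cesàro means may fail to do so [7].

The motivating applications in [5] include image reconstruction and intensity-modulated radiation therapy. There the unknown is a function subject to pointwise bounds, and $L$ either integrates along rays [8] or deposits dose along rays [9]. Weak convergence allows the iterates to carry oscillations of fixed amplitude at ever finer scales. It is natural to ask whether the unmodified methods can really behave in this way on these problems.

Without bounds, the tomographic iteration is affine and converges in norm [10]. With bounds, the classical theorems give weak convergence [11,12]. The general criteria for norm convergence require interior points, compactness or bounded regularity [13], demiregularity [14], or symmetry [15]. A box in $L^2(0,1)$ has empty interior and is not compact, and the solution sets are usually infinite-dimensional and not symmetric. The closest positive results concern the positive cone and finitely many linear equations. They give norm convergence for one equation or under additional hypotheses [16–18].

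In this paper we show that the oscillations do not occur for the four classes of operators (L1)–(L4) of Section 3. The constraints are assumed to be *boxlike*, a notion that includes pointwise constraints, half-spaces and balls.

- Theorem 1 proves convergence in $L^p$, $p<2$, for Fejér monotone sequences that satisfy such constraints asymptotically. Two-sided square-integrable bounds give convergence in $L^2$.
- Theorem 2 applies this to (3), assuming $\Gamma\ne\emptyset$ and the parameter bounds stated there.
- Theorem 3 treats stationary cyclic methods that have a fixed point, including those for inconsistent data.

To our knowledge, norm convergence was not known even for the box-constrained algebraic reconstruction technique with finitely many parallel views in the plane.

The proof sets two facts against each other. The error of a Fejér monotone sequence is asymptotically orthogonal, uniformly, to the directions in which its limit can be moved both ways inside the solution set. On the other hand, an oscillating sequence of approximate solutions shows that there is room around its limit, and we use this room to construct exact solutions that imitate the oscillation.

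Several ingredients come from earlier work. The link between oscillation and extreme points is due to Visintin [19]. Closed range theorems for sums of functions of finitely many projections appear in [20,21]. Switching patterns in sets of positive measure go back to Lorentz [22]; see also [23].

## 2. Preliminaries

All spaces are real, the measures defining our $L^2$ spaces are finite, and relations between functions hold almost everywhere. We write $\to$ and $\rightharpoonup$ for norm and weak convergence. A sequence $\{x_n\}$ is *Fejér monotone* with respect to a set if its distance to each point of that set is nonincreasing. A *box* is a nonempty set $\{y\in L^2:l\le y\le u\}$, where $l$ and $u$ may take infinite values. It is *bounded* if $l,u\in L^2$.

We use the following facts from [24].

(i) If $S$ is nonexpansive, then $I-S$ is $\frac12$-inverse strongly monotone. Everywhere defined inverse strongly monotone operators are maximal monotone.

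(ii) If $M$ is maximal monotone, then $M^{-1}v$ is closed and convex. Moreover, $v_n\in My_n$, $y_n\rightharpoonup y$ and $v_n\to v$ imply $v\in My$.

(iii) A sequence converges weakly if it is Fejér monotone with respect to a nonempty set containing all its weak cluster points.

(iv) Compositions of averaged mappings are averaged. The orbits of an averaged mapping with a fixed point converge weakly to fixed points. A nonexpansive self-mapping of a nonempty bounded closed convex set has a fixed point.

We also use repeatedly that

$$|\phi_n|\le1,\quad \phi_ny_n\rightharpoonup h,\quad |y_n|\rightharpoonup g\qquad\Longrightarrow\qquad |h|\le g. \tag{4}$$

**Definition 1.** Let $y_n\rightharpoonup y$ in $L^2$. The sequence *has room in* a set $C$ if, for every weak cluster point $g$ of $\{|y_n-y|\}$, there are $c>0$ and a closed subspace $\mathcal N$ of finite codimension such that

$$y+h\in C\qquad\text{whenever } h\in\mathcal N\text{ and }|h|\le cg.$$

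A maximal monotone operator $M$ on $L^2$ is *boxlike* if $\{y_n\}$ has room in $M^{-1}v$ whenever $v_n\in My_n$, $y_n\rightharpoonup y$ and $v_n\to v$. A nonexpansive mapping $S$ is called boxlike if $I-S$ is.

Having room passes to subsequences and to finite intersections of sets. If $\{y_n'\}$ has room in $C$ and $y_n'-y_n\to w$, then $\{y_n\}$ has room in $C-w$.

**Lemma 1.** *A maximal monotone operator $M$ on $L^2$ is boxlike in each of the following cases.*

(i) *$M$ is pointwise: gluing two elements of its graph along any measurable set gives an element of its graph.*

(ii) *$M(y+h)=My$ for all $y$ and all $h$ in a closed subspace of finite codimension.*

(iii) *$M$ is demiregular: $v_n\in My_n$, $y_n\rightharpoonup y$ and $v_n\to v$ imply $y_n\to y$.*

(iv) *$M=I-P_C$ for a closed ball $C$.*

**Proof.** Take $y_n,v_n$ as in Definition 1, with $|y_n-y|\rightharpoonup g$. We know that $v\in My$.

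(i) The pair $\big(y+(y_n-y)^+,\ v+1_{\{y_n>y\}}(v_n-v)\big)$ lies in the graph. Its first entry tends weakly to $y+g/2$, and its second tends to $v$. Hence $y+g/2\in M^{-1}v$, and likewise $y-g/2\in M^{-1}v$. The set $M^{-1}v$ is closed, convex and stable under gluing, so it contains $y+h$ whenever $|h|\le g/2$.

Case (ii) is immediate, and $g=0$ in case (iii).

(iv) If $y$ is interior to $C$, then $v=0$ and any sufficiently small $c$ works. Otherwise $P_Cy_n=y_n-v_n$ tends weakly to the point $P_Cy$ of the sphere. It therefore converges in norm, and $g=0$. □

Thus projections onto boxes, half-spaces, balls and compact convex sets are boxlike, as are $\partial\|\cdot\|_1$ and soft thresholding.

**Lemma 2.** *Let $x_n\rightharpoonup x$ be Fejér monotone with respect to a set $\Gamma$. Let $\mathcal M$ be nonempty, bounded, convex and symmetric. Suppose that $x+c(\mathcal M\cap\mathcal N)\subset\Gamma$ for some $c>0$ and some closed subspace $\mathcal N$ of finite codimension. Then*

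$$\sup_{h\in\mathcal M}|\langle x_n-x,h\rangle|\to0.$$

**Proof.** Put $e_n=x_n-x$. Since $x\in\Gamma$, the norms $\|e_n\|$ decrease to a limit $\ell$. For $h\in\mathcal M\cap\mathcal N$ and $m\ge n$ we have $\|e_m\pm ch\|^2\le\|e_n\pm ch\|^2$. Expanding and letting $m\to\infty$ gives

$$2c|\langle e_n,h\rangle|\le\|e_n\|^2-\ell^2 .$$

This proves the claim for $\mathcal M\cap\mathcal N$.

Let $P$ be the projection onto $\mathcal N^\perp$. Choose $h_1,\dots,h_k\in\mathcal M$ whose images form a basis of the span of $P\mathcal M$. For $h\in\mathcal M$ we can write $Ph=\sum t_iPh_i$ with $\sum|t_i|\le t$, where $t$ does not depend on $h$. Then $(h-\sum t_ih_i)/(1+t)\in\mathcal M\cap\mathcal N$. Since $\langle e_n,h_i\rangle\to0$ for each $i$, the claim follows. □

Next we describe the linear operators. A *view* is a measurable map $\pi_j:(\Omega,\mu)\to(\Omega_j,\nu_j)$, whose fibers we think of as rays. We fix views $\pi_1,\dots,\pi_r$, measurable weights $a_j$ on $\Omega$, and $c_0\ge1$ such that

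$$(\pi_j)_*\mu\le c_0\nu_j,\qquad |a_j|\le c_0 .$$

We regard $\bigoplus_jL^2(\nu_j)$ as the $L^2$ space of the disjoint union of the $\Omega_j$. The *dose operator* $D$ and the *ray transform* $R$ are

$$Dy=\sum_{j=1}^r a_j\,(y_j\circ\pi_j),\qquad R=D^*=(R_1,\dots,R_r).$$

Thus $R_jx$ is the density of $(\pi_j)_*(a_jx\,\mu)$ with respect to $\nu_j$, and

$$R_j\big((\psi\circ\pi_j)x\big)=\psi R_jx,\qquad\|R_jx\|_1\le c_0\|x\|_1,\qquad\|R_jx\|_\infty\le c_0^2\|x\|_\infty. \tag{5}$$

Two maps from $\Omega$ into measure spaces are *transversal* if their joint distribution under $\mu$ is absolutely continuous with respect to the product measure. For Lebesgue measures and $C^1$ maps, this holds if the pair is a submersion almost everywhere.

**Lemma 3.** *Let $\pi_j$ and $\vartheta$ be transversal. If $y_n\rightharpoonup0$ in $L^2(\nu_j)$ and $|\phi_n|\le1$, then $(\phi_n\circ\vartheta)(y_n\circ\pi_j)\rightharpoonup0$ in $L^2(\mu)$.*

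**Proof.** The sequence is bounded. Let $k$ be the joint density. The bounded functions $\zeta$ supported in some set $\{k(\pi_j,\vartheta)\le m\}$ are dense in $L^2(\mu)$. For such a $\zeta$, the measure $(\pi_j,\vartheta)_*(\zeta\mu)$ has a bounded density, which is the kernel of a compact operator $K$. The integral of our sequence against $\zeta$ equals $\langle Ky_n,\phi_n\rangle$, which tends to $0$. □

For $X\subset\Omega$, let $\rho_j^X$ denote the density of $(\pi_j)_*(1_X\mu)$ with respect to $\nu_j$.

**Lemma 4.** *For $\eta>0$, every measurable $X\subset\Omega$ contains a measurable $X'$ such that $\mu(X\setminus X')\le\eta\sum_j\nu_j(\Omega_j)$ and each $\rho_j^{X'}$ takes its values in $\{0\}\cup[\eta,\infty)$.*

**Proof.** Run through $j=1,\dots,r$ cyclically. At each step, remove from the current set $Y$ the preimage under $\pi_j$ of $Z=\{0<\rho_j^Y<\eta\}$. This removes measure at most $\eta\nu_j(Z)$. The sets $Z$ belonging to the same $j$ are disjoint up to null sets, which gives the bound.

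Let $X'$ be the intersection of all the sets obtained. Then $\rho_j^{X'}$ is the decreasing limit of the densities obtained just after the steps with index $j$. These take their values in the closed set $\{0\}\cup[\eta,\infty)$. □

**Lemma 5.** *Let $f\ge0$ be a nonzero integrable function on the square of a finite measure space, with $\int f(u,v)\,dv=\int f(v,u)\,dv$ for almost every $u$. Then, for some $m\ge2$, the set where $f(v_1,v_2)f(v_2,v_3)\cdots f(v_m,v_1)>0$ has positive measure.*

**Proof.** Let $f_m$ be the iterated kernels, with values in $[0,\infty]$, and put $X_u=\{v:\sum_{m\ge1}f_m(u,v)>0\}$. By Tonelli's theorem, $f=0$ almost everywhere on $X_u\times X_u^c$. The balance condition then gives $f=0$ almost everywhere on $X_u^c\times X_u$.

The triples $(u,w,v)$ with $f(u,v)f(w,v)>0$ form a set of positive measure. For each of them $v\in X_u$, so almost all of them satisfy $w\in X_u$. By symmetry, almost all satisfy $u\in X_w$. Hence $\iint f_m(u,w)f_{m'}(w,u)\,du\,dw>0$ for some $m,m'$. □

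## 3. Main Results

We assume that $L\neq0$ belongs to one of the following classes.

**(L1)** $H_1$ is an $L^2$ space, $H_2$ is any Hilbert space, and $L$ has finite rank.

**(L2)** $L=R$, the views are pairwise transversal, and $a_j\ge1/c_0$.

**(L3)** $L=R$, the set $\Omega\subset\mathbb R^3$ is bounded and open with Lebesgue measure, $a_j=1$, and $\pi_j$ is the orthogonal projection onto $\theta_j^\perp$. The directions $\theta_j$ are pairwise nonparallel, and either all of them are coplanar or no three are.

**(L4)** $L=D$, and either the views are pairwise transversal or they have the following form. The set $\Omega\subset\mathbb R^3$ is bounded and open with Lebesgue measure, and $z_1,\dots,z_r$ are distinct points of projective space. The map $\pi_j$ is the projection from $z_j$ onto a plane not containing $z_j$, and is defined on all of $\overline\Omega$. The measure $\nu_j$ is area on a bounded open set containing $\pi_j(\overline\Omega)$.

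In (L4), a source at infinity gives a parallel beam.

### 3.1. Convergence of Fejér Monotone Sequences

**Theorem 1.** *Let $L$ satisfy one of (L1)–(L4), and let $C\subset H_1$ and $Q\subset H_2$. Let $x_n\rightharpoonup x$ be Fejér monotone with respect to $C\cap L^{-1}Q$. Suppose that $\{x_n\}$ has room in $C$ and $\{Lx_n\}$ has room in $Q$; in case (L1), the latter is replaced by $Lx\in Q$. Then $x_n\to x$ in $L^p$ for $1\le p<2$. If, in addition, the distance from $x_n$ to some bounded box tends to zero, then $x_n\to x$ in $L^2$.*

**Proof.** Put $e_n=x_n-x$. It suffices to prove that $\|e_n\|_1\to0$. Indeed, interpolation then gives convergence in $L^p$, and dominated convergence for the projections of $x_n$ onto the bounded box gives the last assertion.

Passing to a subsequence, we assume $|e_n|\rightharpoonup g$. Since the measure is finite, we have to show that $g=0$.

**Case (L1).** Apply Lemma 2 with $\mathcal M=\{h:|h|\le g\}$, intersecting the subspace from Definition 1 with $\ker L$. This gives $\int|e_n|g\to0$, so $\int g^2=0$.

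In the remaining cases we may also assume $|Le_n|\rightharpoonup g'$. Put

$$\mathcal M=\{h\in H_1:|h|\le g,\ |Lh|\le g'\}.$$

The two room conditions and Lemma 2 give

$$\sup_{h\in\mathcal M}|\langle e_n,h\rangle|\to0. \tag{6}$$

**A test for ray transforms.** When $L=R$, write $g'=(g_1,\dots,g_r)$, fix measurable representatives (Borel in case (L3)), and put $Z_j=\{g_j=0\}$. We call the rays in $Z_j$ *rigid* and the others *free*. As $\delta\downarrow0$, the sets

$$E_\delta=\{g\ge\delta\}\cap\bigcap_j\pi_j^{-1}\big(Z_j\cup\{g_j\ge\delta\}\big)$$

increase to $\{g>0\}$. We shall use the following consequence of (6).

**(T)** *If the functions $h_n$ are uniformly bounded, vanish outside a fixed $E_\delta$, and satisfy $R_jh_n=0$ on $Z_j$ for all $j$, then $\langle e_n,h_n\rangle\to0$.*

Indeed, by (5), $R_jh_n$ is uniformly bounded and vanishes on $\{g_j<\delta\}$. So a fixed positive multiple of $h_n$ belongs to $\mathcal M$.

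**Case (L2).** Suppose that $g\ne0$. Take $\delta$ small. Remove from $E_\delta$ the points at which the joint density of some pair $(\pi_i,\pi_j)$, $i\neq j$, exceeds a large constant. Then apply Lemma 4 with $\eta$ small. We obtain $E'\subset E_\delta$ with the following properties:

- the measures $(\pi_i,\pi_j)_*(1_{E'}\mu)$, $i\ne j$, have bounded densities;
- each $\rho_j^{E'}$ takes its values in $\{0\}\cup[\eta,\infty)$;
- $E'$ carries so much of $g$ that

$$\int_{E'}g\,d\mu>2rc_0^2\int_{\Omega\setminus E'}g\,d\mu. \tag{7}$$

Put $Y_j=Z_j\cap\{\rho_j^{E'}\ge\eta\}$, and define

$$G:L^2(E')\to\bigoplus_jL^2(Y_j),\qquad Gh=(R_jh|_{Y_j})_j .$$

If $Gh=0$, then $R_jh=0$ on all of $Z_j$, because $R_jh$ vanishes wherever $\rho_j^{E'}$ does.

We have $GG^*=d+K$. The diagonal part $d$ is multiplication by $d_j=R_j(1_{E'}a_j)$, and $\eta/c_0^2\le d_j\le c_0^3$ on $Y_j$. The off-diagonal entries of $K$ are integral operators whose kernels are the densities of $(\pi_i,\pi_j)_*(1_{E'}a_ia_j\mu)$. These kernels are bounded. Hence $K$ is compact on $L^2$ and bounded from $L^2$ to $L^\infty$.

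It follows that $GG^*$ is Fredholm. Its range is $(\ker G^*)^\perp$, which contains the range of $G$, and its pseudoinverse $(GG^*)^\dagger$ is bounded.

Pass to a subsequence along which $\operatorname{sgn}e_n\rightharpoonup\sigma$, and put

$$u_n=1_{E'}(\operatorname{sgn}e_n-\sigma),\qquad\chi_n=(GG^*)^\dagger Gu_n,\qquad h_n=u_n-G^*\chi_n .$$

Then $|u_n|\le2$, $u_n\rightharpoonup0$, $\chi_n\rightharpoonup0$ and $Gh_n=0$. Moreover,

$$\chi_n=\psi_n-d^{-1}K\chi_n,\qquad\text{where }\psi_n=d^{-1}Gu_n .$$

Since $|R_ju_n|\le2R_j1_{E'}\le2c_0d_j$, we have $|\psi_n|\le2c_0$. The sequence $K\chi_n$ is bounded in $L^\infty$ and tends to zero in $L^2$. Therefore $h_n$ is uniformly bounded, and (T) gives $\langle e_n,h_n\rangle\to0$.

On the other hand, $\langle e_n,u_n\rangle\to\int_{E'}g\,d\mu$, while

$$\begin{aligned}|\langle e_n,G^*\chi_n\rangle|&\le2c_0\sum_j\int_{Z_j}|R_j(1_{E'}e_n)|\,d\nu_j+o(1)\\&\le2c_0\sum_j\Big(\int_{Z_j}|R_je_n|\,d\nu_j+c_0\int_{\Omega\setminus E'}|e_n|\,d\mu\Big)+o(1).\end{aligned}$$

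The integrals over $Z_j$ in the last line tend to $\int_{Z_j}g_j\,d\nu_j=0$. By (7), $\liminf_n\langle e_n,h_n\rangle>0$, a contradiction.

**Case (L3).** Extend functions by zero outside $\Omega$. For a linear subspace $V\subset\mathbb R^3$, consider the statement

$(\ast_V)$: $\ \phi_ne_n\rightharpoonup0$ for all Borel functions $|\phi_n|\le1$ that are invariant under translation by $V$.

It holds for $V=\mathbb R^3$. For $V=\{0\}$ and $\phi_n=\operatorname{sgn}e_n$, it gives $g=0$. We prove it for every $V$ spanned by a subset of the directions, by downward induction on $\dim V$.

Let $V\ne\mathbb R^3$ and $J=\{j:\theta_j\in V\}$. Suppose that $\phi_ne_n\rightharpoonup h\ne0$ along a subsequence. By (4) and (5), $|h|\le g$, and $|R_jh|\le g_j$ for $j\in J$.

If $J$ contains every index, then $\phi_nh\in\mathcal M$, and (6) gives $\|h\|^2=\lim\langle e_n,\phi_nh\rangle=0$, which is impossible. Otherwise, the hypothesis on the directions implies $|J|\le2$.

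*Step 1.* We find $p_1,\dots,p_m\in V$, signs $\varepsilon_1,\dots,\varepsilon_m$, and a set $X$ of positive measure such that, for every $\omega\in X$:

(a) $\varepsilon_kh(\omega+p_k)>0$ for all $k$;

(b) for $j\in J$, the signs of the points $\omega+p_k$ lying on any rigid line of direction $\theta_j$ sum to zero.

Note that $h$ has integral zero along almost every rigid line of direction $\theta_j$, $j\in J$.

If $J=\emptyset$, one point suffices. If $J=\{j\}$, one point again suffices unless $h$ vanishes almost everywhere on the free lines. In that case $h$ takes both signs on a family of lines of positive measure. By Fubini's theorem, $\{\omega:h(\omega)>0>h(\omega+t\theta_j)\}$ then has positive measure for some $t$, and two points suffice.

Let $|J|=2$. In a plane parallel to $V$, regard the lines of the two directions as vertices, parametrized by two bounded intervals in the oblique coordinates given by these directions. For a line $u$ of the first family and a line $v$ of the second, put

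$$f(u,v)=h^+(u\cap v),\qquad f(v,u)=h^-(u\cap v).$$

Set $f=0$ on pairs from the same family. In almost every plane, the imbalance $b(u)=\int f(v,u)\,dv-\int f(u,v)\,dv$ has integral zero and vanishes at almost every rigid line. If $b\ne0$, add the kernel $b^+(u)b^-(v)/\int b^+$ to $f$. The result is balanced, and the added edges join free lines. Two added edges cannot be consecutive.

Apply Lemma 5 in each plane where $h\ne0$. We obtain a set of closed walks of positive measure in which every edge either is an edge of the original $f$ or joins two free lines, and at least one edge is original. Mark the crossing point of each original edge with the sign of $h$ there. Every visit to a rigid line contributes one positive and one negative mark on that line. Thus the marked points satisfy (a) and (b).

There are countably many lengths and patterns of vertex and edge types. One of them therefore occurs with positive measure jointly in the plane and the vertices. Both families of lines occur in it. By Fubini's theorem, we may fix the differences of the coordinates within each family and retain a set of positive measure in the three remaining variables. This gives the $p_k$ and $X$.

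Since $|h|\le g$, we may shrink $X$ so that all the sets $X+p_k$ lie in one $E_\delta$.

*Step 2.* For $t=(t_i)_{i\notin J}\in[0,1]^{J^c}$ and $\Lambda\subset J^c$, put

$$q_\Lambda=\sum_{i\in\Lambda}t_i\theta_i,\qquad X_t=\{\omega:\omega+q_\Lambda\in X\text{ for all }\Lambda\subset J^c\}.$$

Define $h_{n,t}$ by requiring, for every test function $w$, that

$$\int w\,h_{n,t}=\int_{X_t}\phi_n(\omega)\sum_{\Lambda\subset J^c}(-1)^{|\Lambda|}\sum_k\varepsilon_k\,w(\omega+q_\Lambda+p_k)\,d\omega. \tag{8}$$

Then $|h_{n,t}|\le m2^r$, and $h_{n,t}$ vanishes outside $E_\delta$.

If $w=\psi\circ\pi_i$ with $i\notin J$, the terms in (8) cancel in pairs. If $w=\psi\circ\pi_j$ with $j\in J$ and $\psi=0$ outside $Z_j$, each sum over $k$ vanishes by (b). Hence (T) gives $\langle e_n,h_{n,t}\rangle\to0$ for each $t$. By bounded convergence, the integral of this quantity over $t$ also tends to zero.

Now take $w=e_n$ in (8) and integrate over $t$. Since $\phi_n$ is $V$-invariant, the terms with $\Lambda=\emptyset$ converge to

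$$\int\!\!\int_{X_t}\sum_k\varepsilon_kh(\omega+p_k)\,d\omega\,dt .$$

This number is positive by (a), because $X_t\subset X$ has positive measure for all small $t$. We reach a contradiction once we show that the other terms tend to zero.

Consider a term with $i\in\Lambda$. By bounded convergence, we may fix all coordinates of $t$ except $t_i$. After a translation, the term has the form

$$\iint\zeta(\omega,t_i)\,\phi_n(\omega-q-t_i\theta_i)\,e_n(\omega)\,d\omega\,dt_i ,$$

where $q$ is fixed and $\zeta$ is bounded with bounded support. Choose a linear form $\xi$ with $\xi|_V=0$ and $\xi(\theta_i)=1$, and substitute $\tau=\xi(\omega)-t_i$. By approximation in $L^2$ on a fixed bounded set, it suffices to treat a weight $\zeta_1(\omega)\zeta_2(\tau)$ with bounded factors of bounded support. The integral then equals $\int\zeta_1\Phi_ne_n$, where

$$\Phi_n(\omega)=\int\zeta_2(\tau)\,\phi_n\big(\omega-\xi(\omega)\theta_i+\tau\theta_i-q\big)\,d\tau .$$

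These functions are uniformly bounded and invariant under $V+\mathbb R\theta_i$. The induction hypothesis shows that the integral tends to zero, as required.

**Case (L4).** Write $e_n=(e_{n,1},\dots,e_{n,r})$ and $f_{n,j}=e_{n,j}\circ\pi_j$.

*Claim.* Let $J\subset\{1,\dots,r\}$, and let $\vartheta$ be a measurable map that factors as $\vartheta=\tau_j\circ\pi_j$ for each $j\in J$. Let $|\phi_n|\le1$. If $(\phi_n\circ\vartheta)f_{n,i}\rightharpoonup0$ for all $i\notin J$, then $(\phi_n\circ\tau_j)e_{n,j}\rightharpoonup0$ for all $j\in J$.

To prove this, take a subsequence along which $(\phi_n\circ\tau_j)e_{n,j}\rightharpoonup h_j$ for $j\in J$, and set $h_i=0$ for $i\notin J$. Then $(\phi_n\circ\vartheta)De_n\rightharpoonup Dh$. By (4), $h\in\mathcal M$.

Let $h^{(n)}$ have components $(\phi_n\circ\tau_j)h_j$ for $j\in J$, and zero otherwise. Since $Dh^{(n)}=(\phi_n\circ\vartheta)Dh$, we also have $h^{(n)}\in\mathcal M$. Now (6) gives $\|h\|^2=\lim\langle e_n,h^{(n)}\rangle=0$, proving the claim.

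Apply the claim with $J=\{j\}$, $\vartheta=\pi_j$ and $\phi_n=\operatorname{sgn}e_{n,j}$. It yields $|e_{n,j}|\rightharpoonup0$, and hence $g=0$, provided that

$$(\phi_n\circ\pi_j)f_{n,i}\rightharpoonup0\qquad(i\ne j,\ |\phi_n|\le1). \tag{9}$$

For pairwise transversal views, (9) is Lemma 3.

It remains to prove (9) for sources in space. Let $\ell$ be the line through $z_i$ and $z_j$, and let $J=\{k:z_k\in\ell\}$. For $\omega\notin\ell$, let $\vartheta(\omega)$ be the plane through $\ell$ and $\omega$, viewed as a point of the circle of planes containing $\ell$.

The map $\vartheta$ factors through $\pi_k$ for $k\in J$. For $k\notin J$, the map $(\pi_k,\vartheta)$ is a local diffeomorphism outside the plane through $\ell$ and $z_k$, so $\pi_k$ and $\vartheta$ are transversal. Lemma 3 and the claim therefore give

$$(\Phi_n\circ\vartheta)f_{n,i}\rightharpoonup0\qquad\text{for every uniformly bounded sequence }\Phi_n. \tag{10}$$

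Near any point outside $\ell$ there are coordinates $(\vartheta,s,s')$ in which $\pi_i$ depends only on $(\vartheta,s)$ and $\pi_j$ only on $(\vartheta,s')$. To obtain them, send $\ell$ to infinity by a projective transformation.

On a small coordinate box, test (9) against $\zeta_1(\vartheta,s)\zeta_2(s')$ divided by the density of $\mu$ in these coordinates, with $\zeta_1,\zeta_2$ bounded. Such functions span a dense subspace of $L^2(\mu)$. Integration in $s'$ replaces $\zeta_2\cdot(\phi_n\circ\pi_j)$ by a uniformly bounded function of $\vartheta$. The resulting integral tends to zero by (10). This proves (9) and completes the proof. □

### 3.2. Strong Convergence Theorems

For problem (2) we make the following assumptions.

**(A1)** $A:H_1\to H_1$ is $\beta$-inverse strongly monotone, and $B$ is maximal monotone on $H_1$.

**(A2)** $S_1,\dots,S_N:H_1\to H_1$ and $T:H_2\to H_2$ are nonexpansive.

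**(A3)** $L$ satisfies one of (L1)–(L4).

**(A4)** The monotone operators $A,B$ and the mappings $S_i$ are boxlike. So is $T$, except in case (L1), where it is arbitrary.

**Theorem 2.** *Assume (A1)–(A4) and $\Gamma\ne\emptyset$. Let $\kappa_i\in(0,1)$ and suppose that, for some $a>0$,*

(i) $a\le\lambda_n\le2\beta-a$;

(ii) $a\le\gamma_n\le\|L\|^{-2}-a$;

(iii) $0\le\alpha_n\le1-a$.

*Then, for every $x_1\in H_1$, the sequence generated by (3) converges to a point of $\Gamma$ weakly in $L^2$ and in the norm of $L^p$ for $1\le p<2$. It converges in the norm of $L^2$ if the domain of $B$, or the range of some $S_i$, lies in a bounded box.*

**Proof.** Put $u_n=x_n-\gamma_nL^*(I-T)Lx_n$, $y_{n,0}=y_n$ and $y_{n,i}=U_iy_{n,i-1}$. For $z\in\Gamma$, inverse strong monotonicity and firm nonexpansiveness of the resolvent give

$$\begin{aligned}
\|u_n-z\|^2&\le\|x_n-z\|^2-\gamma_n(1-\gamma_n\|L\|^2)\|(I-T)Lx_n\|^2,\\
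\|y_n-z\|^2&\le\|u_n-z\|^2-\lambda_n(2\beta-\lambda_n)\|Au_n-Az\|^2-\|u_n-y_n-\lambda_n(Au_n-Az)\|^2,\\
\|y_{n,i}-z\|^2&\le\|y_{n,i-1}-z\|^2-\kappa_i(1-\kappa_i)\|(I-S_i)y_{n,i-1}\|^2,\\
\|x_{n+1}-z\|^2&\le\alpha_n\|x_n-z\|^2+(1-\alpha_n)\|y_{n,N}-z\|^2.
\end{aligned}$$

Hence $\{x_n\}$ is Fejér monotone with respect to $\Gamma$, and all the subtracted terms are summable. By (i)–(iii), the sequences $u_n$ and $y_{n,i}$ differ from $x_n$ by null sequences, and

$$(I-T)Lx_n\to0,\qquad(I-S_i)y_{n,i-1}\to0,\qquad Au_n\to Az,$$

$$By_n\ni\frac{u_n-y_n}{\lambda_n}-Au_n\to-Az .$$

Put $Q=F(T)$ and

$$C=\bigcap_iF(S_i)\cap A^{-1}(Az)\cap B^{-1}(-Az).$$

By maximal monotonicity, every weak cluster point of $\{x_n\}$ belongs to $C\cap L^{-1}Q\subset\Gamma$. Thus $\{x_n\}$ converges weakly. The displayed limits and (A4) give the room conditions of Theorem 1.

Finally, the distances from $x_n$ to the domain of $B$ and to the range of each $S_i$ tend to zero. All assertions now follow from Theorem 1. □

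The next result does not assume that the constraints are consistent.

**Theorem 3.** *Let $L$ satisfy one of (L1)–(L4), and let $W=W_m\cdots W_1$, where*

$$W_k=I-\gamma_kL_k^*(I-T_k)L_k,\qquad0<\gamma_k\|L_k\|^2<2 .$$

*Each $L_k$ is the identity of $H_1$, or $L$, or, in cases (L2)–(L4), $L$ followed by restriction to a measurable set. Each $T_k$ is firmly nonexpansive on the target space of $L_k$, and is boxlike unless $L_k=L$ in case (L1).*

*If $F(W)\ne\emptyset$, then every orbit $x_{n+1}=Wx_n$ converges to a point of $F(W)$ in $L^p$ for $1\le p<2$. If $W_m$ is the projection onto a bounded box, then $F(W)\neq\emptyset$ and every orbit converges in $L^2$.*

**Proof.** The operator $M_k=I-T_k$ is firmly nonexpansive. Hence $W_k$ is averaged and

$$\|W_ku-W_kv\|^2\le\|u-v\|^2-\gamma_k(2-\gamma_k\|L_k\|^2)\|M_kL_ku-M_kL_kv\|^2. \tag{11}$$

If $W_m$ projects onto a bounded box, then $W$ maps that box into itself and has a fixed point. So in either case the orbit is Fejér monotone with respect to $F(W)\neq\emptyset$, and $x_n\rightharpoonup x\in F(W)$.

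Put $w_0=x$, $w_k=W_kw_{k-1}$ and $d_k=M_kL_kw_{k-1}$. Similarly, put $x_{n,0}=x_n$ and $x_{n,k}=W_kx_{n,k-1}$. Summing (11) over $k$ and $n$ gives $M_kL_kx_{n,k-1}\to d_k$. Consequently $x_{n,k}-x_n\to w_k-x$. Let

$$C_k=M_k^{-1}d_k-L_k(w_{k-1}-x).$$

Then $L_kx\in C_k$, and $\{L_kx_n\}$ has room in $C_k$ whenever $T_k$ is boxlike.

If $L_ky\in C_k$ for all $k$, induction gives $W_k\cdots W_1y=y+w_k-x$, so $y\in F(W)$.

Let $C$ be the intersection of the $C_k$ for which $L_k$ is the identity. Let $Q$ consist of the elements of $H_2$ whose corresponding restrictions lie in the other $C_k$. Room for a restriction gives room in the preimage under that restriction. Hence Theorem 1 applies to $C$ and $Q$. □

## 4. Some Deduced Results

Take $m=2$ and $W_2=P_C$ in Theorem 3. The fixed points of (1) are the minimizers of $\operatorname{dist}(Lx,Q)$ over $C$, so we obtain the following result.

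**Corollary 1.** *Let $L$ satisfy one of (L1)–(L4), and let $C$ be a bounded box. Let $Q$ be a box, a closed ball, or a nonempty compact convex set; in case (L1), let it be any nonempty closed convex set. Then the CQ algorithm (1) converges in norm to a minimizer of $\operatorname{dist}(Lx,Q)$ over $C$.*

The choice $Q=\{b\}$ gives the projected Landweber method with arbitrary data $b$.

The projection onto a closed affine subspace of finite codimension is boxlike by Lemma 1(ii). Theorem 3 therefore also gives the following.

**Corollary 2.** *In $L^2$ of a finite measure, consider a box and a closed affine subspace of any finite codimension that meets it. Their alternating projections converge in $L^p$ for $1\le p<2$, and in $L^2$ if the box is bounded.*

For the positive cone, this is the moment problem of [16–18]. We make no claim about convergence in $L^2$ for the cone.

## 5. Applications

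### 5.1. Computed Tomography

Let $\Omega\subset\mathbb R^2$ be bounded and open. For a parallel view, take $\pi_j(\omega)=\langle\omega,\theta_j^\perp\rangle$. For a fan view, let $\pi_j$ be the angle seen from a source outside the closed convex hull of $\Omega$. Views with distinct directions or sources are transversal.

If $\nu_j$ is Lebesgue measure on a bounded interval and $a_j=w_j|\nabla\pi_j|$, the coarea formula gives

$$R_jx(s)=\int_{\{\pi_j=s\}}w_jx\,d\ell .$$

Thus (L2) covers parallel-beam and fan-beam tomography, with any attenuation weights $w_j$ bounded above and away from zero.

For the algebraic reconstruction technique, in this setting or in (L3), choose instead $\nu_j=(\pi_j)_*(a_j^2\mu)$. This preserves the hypotheses and gives $R_jR_j^*=I$. The constrained method is

$$x_{n+1}=P_CW_r\cdots W_1x_n,\qquad W_jx=x-\gamma_jR_j^*(R_jx-b_j),\qquad0<\gamma_j<2 .$$

Theorem 3 applies with $T_j\equiv b_j$. If $C$ is a bounded box, the method converges in $L^2$ for all data $b_j\in L^2(\nu_j)$. If $C$ is the positive cone and the data are consistent, it converges in $L^p$ for $p<2$. The equations may be replaced by pointwise tolerance bands.

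### 5.2. Intensity-Modulated Radiation Therapy

In (L4), $y_j$ is the intensity profile of the $j$th beam, $a_j$ describes its attenuation, and $Dy$ is the dose when lateral scatter is neglected. The bounds $0\le y_j\le u_j$, with $u_j\in L^2(\nu_j)$, define a bounded box $C$. Lower and upper dose prescriptions define a box $Q$.

By Corollary 1, the CQ algorithm converges in norm to a least-squares treatment plan. This holds for any finite set of sources as in (L4), whether or not the prescription can be met. Finitely many mean-dose constraints can be added as half-space steps in Theorem 3, and norm convergence is retained.

## 6. Examples

Weak and norm convergence agree in finite dimensions, so in place of numerical experiments we test the hypotheses.

**Example 1.** Theorem 1 needs a restriction on $L$. Let $L$ be compact and injective, as is the Radon transform on a disc with all directions. Take $C=\{|x|\le1\}$, $Q=\{0\}$, and a weakly null sequence with $|x_n|=1$. It is Fejér monotone with respect to $C\cap L^{-1}Q=\{0\}$ and satisfies both room conditions, but it does not converge in $L^1$.

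**Example 2.** The boxlike assumption cannot be dropped from Theorem 3. Embed Hundal's cone and hyperplane [6] in the closed span of the Rademacher functions, and extend the hyperplane to $L^2(0,1)$ with the same normal vector. His orbit stays in that span, where the $L^1$ and $L^2$ norms are equivalent. It therefore does not converge in $L^1$, although one of the two projections is boxlike.

**Example 3.** Some lower restriction on $\lambda_n$ is necessary, although none is stated in [5, Theorem 1]. Take $A=0$, $B=S_i=T=I$, $\alpha_n=\frac12$ and $\sum\lambda_n<\infty$. Then $\Gamma=\{0\}$, but

$$x_{n+1}=\Big(1-\frac{\lambda_n}{2(1+\lambda_n)}\Big)x_n$$

has a nonzero limit whenever $x_1\ne0$.

## 7. Conclusions

For boxlike constraints and operators in the classes (L1)–(L4), algorithm (3) and the cyclic methods of Theorem 3 converge in $L^p$, $p<2$, under the stated existence and parameter conditions. Two-sided square-integrable bounds give convergence in $L^2$. In these models a viscosity step is therefore unnecessary for norm convergence, though it still serves to select a particular solution.

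The proofs give no rate of convergence. They do not cover cone-beam tomography in three dimensions, sets of parallel directions other than those in (L3), or dose models with lateral scatter.
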